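\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.3in]{geometry}
\usepackage{booktabs}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}

\title{Refitting on Logit-Shifted Scores Halves Fisher's $z$\\ in Large, Randomly Mixed Precincts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The logit shift adjusts voter-level scores to a precinct's vote total, and in large precincts it is close to the exact posterior update. We ask whether it can also replace the posterior when the scores are being \emph{learned}, by shifting every precinct, refitting the model, and repeating. We take independent voters from finitely many groups, each with support probabilities that are the same in all precincts. The procedure always converges, but it is inconsistent, and large precincts need not help. If groups are mixed at random and the number and size of precincts grow at any relative rates, the procedure exactly halves the Fisher $z$-transform of every canonical correlation between group and vote. This holds for any fixed numbers of groups and candidates. Two equal groups with support of 90\% and 10\% are estimated at 75\% and 25\%. For two randomly mixed groups and two candidates, we prove that large precincts are the worst case: at every fixed precinct size $n\ge2$, the limiting estimate retains strictly more than half of Fisher's $z$ and strictly less than all of it, and both bounds are sharp. We also find the large-precinct limit when compositions vary by a constant factor more or less than under random mixing, and show that adding one term to the fitting criterion restores consistency in that regime.
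\end{abstract}

\section{Problem Description}

An analyst with precinct returns and a voter file often wants to know how different groups voted. Suppose that precinct $g=1,\dots,G$ has $n_g$ voters, of whom $N_{gx}$ belong to group $x=1,\dots,m$. Members of group $x$ vote Democratic independently with an unknown probability $p_x\in(0,1)$. The data are the counts $N_{gx}$ and the Democratic totals $D_g$.

Given working scores $f_x$, the \emph{logit shift} reconciles them with precinct $g$ by setting
\begin{equation}\label{eq:shift}
\tilde f_{gx}=\frac{f_x}{f_x+\alpha_g(1-f_x)},\qquad\text{with $\alpha_g\in[0,\infty]$ chosen so that }\sum_xN_{gx}\tilde f_{gx}=D_g .
\end{equation}
\citet{ro21} justify this rule as an approximation to each voter's posterior probability given $D_g$; see also \citet{rmo23}. For scores and vote shares away from $0$ and $1$, the error is of order $1/n_g$, in agreement with the expansion of \citet{hajek64} for rejective sampling. They point out that a shift cannot reveal that one group has moved relative to another, and they suggest ecological inference as an extension.

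Their result suggests a simple way to carry out that extension. The EM algorithm alternates between computing posterior probabilities and refitting the model to them. Substituting the logit shift for the posterior gives the iteration
\begin{equation}\label{eq:loop}
f^{t+1}_x=\frac{\sum_gN_{gx}\tilde f^{\,t}_{gx}}{\sum_gN_{gx}},
\end{equation}
which we call \emph{shift-and-refit}. What does it estimate?

Close relatives of this procedure are already in use. \citet{sheldon13} replace the expectation step of EM for aggregate counts by a convex approximation to the most probable table. In learning from label proportions, \citet{dulac19} and \citet{liu21} train classifiers on labels imputed by entropic optimal transport, using randomly formed bags of examples. With exact totals and unit weight on the entropy, that imputation is the multi-class logit shift. Both papers assess their methods by experiment. The closest theory we know of is that of \citet{goodman22}. The criterion behind Eq.~\ref{eq:loop} is his lower-order saddlepoint likelihood, and under identifiability conditions he shows that its maximizer approaches the exact maximum likelihood estimate as the number of summands grows. He holds the number of observed totals fixed and explicitly excludes the joint limit.

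It is known that optimizing over missing data can cause inconsistency \citep{little83}, and that the same is true of least squares with parameter-dependent weights \citep{carroll88}. Both mechanisms are at work here. To our knowledge, the limit of shift-and-refit has not been determined, at a fixed precinct size or in the joint limit.

We first identify the convex problem that the iteration solves. We then prove sharp bounds on its limit for two groups at every precinct size, and compute the limit for any number of groups and candidates in large precincts. We close with a correction and some numerical values.

\section{Refitting as an approximate EM algorithm}\label{sec:em}

We allow $K\ge2$ candidates. Then $p_x$ and $f_x$ are probability vectors, $p_x$ is strictly positive, and $D_g$ is a vector of counts. For $K=2$ we keep the scalar notation above. We assume that every group occurs in some precinct, and write
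\[
n_+=\sum_gn_g,\qquad \hat\pi_x=\frac1{n_+}\sum_gN_{gx},\qquad \bar D=\frac1{n_+}\sum_gD_g .
\]
When the compositions $N_g=(N_{gx})_x$ are random, votes are independent given the compositions.

The logit shift is a Kullback--Leibler projection \citep[Appendix A]{ro21}. For general $K$ we define $\tilde f_g$ as the minimizer $q$ in
\begin{equation}\label{eq:L}
I_g(f)=\min\Big\{\sum_xN_{gx}\KL(q_x\,\|\,f_x):\ \sum_xN_{gx}q_x=D_g\Big\},\qquad L(f)=\sum_gI_g(f).
\end{equation}
For positive $f$, this multiplies each candidate's scores by a common factor and renormalizes each voter.

The exact posterior has a property that matters for learning. If it is computed from the true probabilities, its expectation over the totals equals the true probabilities. The truth is therefore a fixed point of EM in the population.

The logit shift has this property only up to an error of order $1/n$ in precincts of size $n$. Informally, the difficulty is that the signal can be equally small. Under random mixing, the composition of a precinct and its shift both fluctuate on the scale $n^{-1/2}$. Eq.~\ref{eq:loop} learns group differences from their covariance, which is also of order $1/n$. The two effects then balance at a point that stays away from the truth as $n$ grows.

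\section{Shift-and-refit attenuates group differences}

\subsection{Preliminaries}

The iteration is an alternating minimization in the sense of \citet{ct84}, and their argument gives its convergence.

\begin{theorem}\label{thm:conv}
The function $L$ is convex. From any strictly positive start $f^0$, with smallest probability $f^0_{\min}$, the iterates converge to a minimizer $\hat f$ of $L$, and
\[
L(f^t)-L(\hat f)\le\frac{n_+\log(1/f^0_{\min})}{t+1}.
\]
Every minimizer, and every $f^t$ with $t\ge1$, satisfies
\begin{equation}\label{eq:total}
\sum_x\hat\pi_xf_x=\bar D .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

Next, shifting the true probabilities pulls the extreme scores inward on average, whatever the precinct size.

\begin{theorem}\label{thm:bias}
Let $K=2$. Consider one precinct whose voters have true probabilities $p_1,\dots,p_n\in(0,1)$, not all equal, and let $\tilde p_i$ be their logit shift to the realized total. There is an $s_0$ strictly between $\min_ip_i$ and $\max_ip_i$ such that $\E\tilde p_i-p_i$ has the sign of $s_0-p_i$. Consequently, for every strictly increasing $\varphi$,
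\[
\sum_i\varphi(p_i)\,(\E\tilde p_i-p_i)<0 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:bias}.\end{proof}

This also applies when the refit is a logistic regression. If $\operatorname{logit}p_i=X_i^{\top}\beta$, then $\beta$ is a fixed point in the population only if $\sum_iX_i(\E\tilde p_i-p_i)=0$, where the sum runs over all precincts. Take the inner product with $\beta$ and use $\varphi=\operatorname{logit}$. The equation fails as soon as one precinct contains two different probabilities.

\subsection{Main Results}

Let $\pi_x$ denote the limiting share of group $x$, and put $\bar p=\sum_x\pi_xp_x$. For $K=2$, the correlation $\rho\in[0,1)$ between group and vote is given by
\[
\rho^2=\frac{\sum_x\pi_x(p_x-\bar p)^2}{\bar p(1-\bar p)},
\]
and its Fisher $z$-transform is $\artanh\rho$. We say that groups are \emph{randomly mixed} if, given the precinct sizes, the voters' groups are independent draws from $\pi$.

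Our first main result involves no large-precinct approximation.

\begin{theorem}\label{thm:finite}
Let there be two candidates and two groups $x\in\{0,1\}$, with $p_0<p_1$. Suppose the compositions $N_g$ are i.i.d.\ with bounded size $n_g\ge1$, that $N_{g1}/n_g$ is not almost surely constant, and that a precinct contains both groups with positive probability. Put $\pi_x=\E N_{gx}/\E n_g$.
\begin{enumerate}
\item[(a)] There is a $\tau\in(0,1)$ such that $\hat f_x\to\bar p+\tau(p_x-\bar p)$ almost surely as $G\to\infty$.
\item[(b)] If groups are randomly mixed, then
\[
\tau>\frac1{1+\sqrt{1-\rho^2}} .
\]
Thus the fitted correlation $r=\tau\rho$ satisfies
\begin{equation}\label{eq:sandwich}
\tfrac12\artanh\rho<\artanh r<\artanh\rho .
\end{equation}
Neither of the constants $\frac12$ and $1$ can be improved.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

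The lower bound in Eq.~\ref{eq:sandwich} is approached in large precincts, which is where each individual shift is most accurate. We now compute that limit for any fixed $m$ and $K$. Put $u_g=(N_g-n_g\hat\pi)/\sqrt{n_g}$, and consider a sequence of designs with
\begin{equation}\label{eq:design}
\begin{gathered}
G\to\infty,\qquad \min_gn_g\to\infty,\qquad \hat\pi\to\pi>0,\\
\frac1G\sum_gu_gu_g^{\top}\to\Omega,\qquad \frac1G\sum_g|u_g|^3=\mathcal O(1).
\end{gathered}
\end{equation}
For random compositions these conditions are understood in probability. Sizes may be unequal, and no relation between $G$ and the sizes is required. With $\Pi=\diag(\pi)$, random mixing satisfies Eq.~\ref{eq:design} with $\Omega=\Pi-\pi\pi^{\top}$.

In matrix formulas we drop the last candidate, so $f$ is $m\times(K-1)$, and $f-\bar p$ means that $\bar p$ is subtracted from each row. Define $V(s)=\diag(s)-ss^{\top}$, $S(f)=\sum_x\pi_xV(f_x)$, and
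\begin{equation}\label{eq:Lambda}
\Lambda(f)=\tfrac12\tr\Big[S(f)^{-1}\big\{S(p)+(f-p)^{\top}\Omega(f-p)\big\}\Big],
\end{equation}
with $\Lambda(f)=\infty$ if $S(f)$ is singular. When $\sum_x\pi_xf_x=\bar p$, the canonical correlations between group and vote under $f$ are the singular values of
\[
R(f)=\Pi^{1/2}(f-\bar p)V(\bar p)^{-1/2}.
\]

\begin{theorem}\label{thm:large}
Assume Eq.~\ref{eq:design}.
\begin{enumerate}
\item[(a)] The function $\Lambda$ has a unique minimizer $f^\infty$ among scores with $\sum_x\pi_xf_x=\bar p$, and $\hat f\to f^\infty$ in probability. The iterate $f^t$ from a fixed positive start has the same limit if $t/(n_+/G)\to\infty$.
\item[(b)] Suppose $\Omega=\kappa(\Pi-\pi\pi^{\top})$ with $\kappa>0$. Then $f^\infty$ is strictly positive, and $R(f^\infty)$ is obtained from $R(p)$ by keeping the singular vectors and replacing each singular value $\tanh\zeta$ by $\tanh\zeta_\infty$, where
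\begin{equation}\label{eq:zeta}
\zeta_\infty=\frac14\log\frac{1+\kappa e^{2\zeta}}{1+\kappa e^{-2\zeta}} .
\end{equation}
Under random mixing, $\kappa=1$ and $\zeta_\infty=\zeta/2$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:large}.\end{proof}

For two candidates and any number of randomly mixed groups, the theorem reads
\begin{equation}\label{eq:binary}
f^\infty_x-\bar p=\frac{p_x-\bar p}{1+\sqrt{1-\rho^2}} .
\end{equation}
Small gaps between groups are therefore cut almost exactly in half, even if the iteration is started at the truth. For two candidates and general $\Omega$, an interior minimizer of Eq.~\ref{eq:Lambda} satisfies the first-order condition
\[
f^\infty-\bar p=(\Omega+\lambda\Pi)^{-1}\Omega(p-\bar p),\qquad\lambda=2\Lambda(f^\infty)>0 .
\]
Shift-and-refit then behaves like the ecological regression of \citet{goodman53} with a ridge penalty whose effect does not diminish as precincts are added.

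Eq.~\ref{eq:Lambda} also shows how to remove the bias. It is a Gaussian negative log-likelihood without the log-determinant, so it rewards scores that inflate the variance. The missing term is the familiar one from the full saddlepoint likelihood \citep{goodman22} and from Gaussian approximations to the Poisson-Binomial likelihood \citep{fishman24}. In the present regime, a single pooled version of it is enough.

\begin{theorem}\label{thm:fix}
Assume Eq.~\ref{eq:design}, with $\Omega$ of rank $m-1$, and fix $\delta>0$ smaller than every true probability. Among scores that satisfy Eq.~\ref{eq:total} and have all $K$ probabilities at least $\delta$, let $\check f$ be a global minimizer of
\[
L(f)+\frac G2\log\det\sum_x\hat\pi_xV(f_x).
\]
Then $\check f\to p$ in probability.
\end{theorem}
\begin{proof}See Appendix~\ref{app:fix}.\end{proof}

The added term involves neither $\Omega$ nor the shifted scores, so it affects only the refitting step. The corrected criterion need not be convex, however, and Theorem~\ref{thm:conv} does not cover it. For two candidates in large, randomly mixed precincts there is a simpler remedy. Inverting Eq.~\ref{eq:binary}, one multiplies each $\hat f_x-\bar D$ by $2/(1+\hat r^2)$, where $\hat r$ is the correlation computed from $\hat f$.

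\section{Numerical Illustration}\label{sec:num}

Take two candidates and two equally large groups with $p_1=1-p_0=(1+\rho)/2$. Then $\operatorname{logit}p_1=2\artanh\rho$, so halving Fisher's $z$ means halving the logistic regression coefficient.

Randomly mixed precincts of size two can also be solved exactly. By Theorem~\ref{thm:finite}(a), the limit has $f_0=1-f_1$. A member of group $1$ who is paired with her own group has expected shifted score $p_1$. If she is paired with the other group, her shifted score is $1$, $f_1$ or $0$ when the total is $2$, $1$ or $0$. The fixed point therefore satisfies $2f_1=p_1+p_0p_1+(1-2p_0p_1)f_1$, which gives
\begin{equation}\label{eq:two}
r=\frac{2\rho}{3-\rho^2},\qquad\text{that is,}\qquad\artanh r=\artanh\rho-\artanh\frac\rho3 .
\end{equation}
Table~\ref{tab:values} evaluates Eqs.~\ref{eq:two} and~\ref{eq:zeta}. The attenuation is mild when compositions vary much more than chance would produce, and severe when they vary less.

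\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
 & \textbf{Size two} & \multicolumn{3}{c}{\textbf{Large precincts}}\\
\cmidrule(lr){3-5}
\textbf{True support} & random mixing & $\kappa=1/2$ & $\kappa=1$ & $\kappa=10$\\
\midrule
55 & 53.3 & 51.7 & 52.5 & 54.5\\
70 & 64.1 & 57.2 & 60.4 & 68.2\\
90 & 83.9 & 69.5 & 75.0 & 86.8\\
\bottomrule
\end{tabular}
\caption{Limit of shift-and-refit for group $1$, in percent, computed from the exact formulas. Here $\kappa$ is the variance of precinct composition relative to random mixing.}
\label{tab:values}
\end{table}

\section{Discussion}

Our results do not count against a single logit shift, which is the use that \citet{ro21} analyze. They show that its accuracy does not carry over to a model that is repeatedly trained on its output. Under the conditions of Theorem~\ref{thm:large}(b), a small error with a systematic direction becomes a bias that no amount of data removes. The same holds for the corresponding tabular classifier trained on random bags.

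The formula in Eq.~\ref{eq:zeta} indicates where to expect trouble. A trait that is spread evenly across precincts, as sex tends to be, is far more exposed than one that is residentially segregated. For two candidates, Eq.~\ref{eq:binary} preserves the ordering of the groups, and the fitted scores match the overall total. Checks based on rankings or on that total would therefore miss the problem.

There are several limitations. We assume that support depends only on group membership, so the bias arises in the absence of the contextual effects that usually complicate ecological inference. Theorem~\ref{thm:large} concerns the converged procedure, or one run for many more rounds than the average precinct size, and it does not describe early stopping. Finally, we have proved the bounds in Eq.~\ref{eq:sandwich} only for two groups and two candidates. We do not know whether they hold for every canonical correlation of a larger table at a fixed precinct size.

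\begin{thebibliography}{99}

\bibitem[Carroll and Ruppert(1988)]{carroll88}
Carroll, R.~J. and Ruppert, D. (1988). \emph{Transformation and Weighting in Regression}. Chapman and Hall.

\bibitem[Csisz\'ar(1975)]{csiszar75}
Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3:146--158.

\bibitem[Csisz\'ar and Tusn\'ady(1984)]{ct84}
Csisz\'ar, I. and Tusn\'ady, G. (1984). Information geometry and alternating minimization procedures. \emph{Statistics and Decisions}, Supplement 1:205--237.

\bibitem[Dulac-Arnold et~al.(2019)]{dulac19}
Dulac-Arnold, G., Zeghidour, N., Cuturi, M., Beyer, L., and Vert, J.-P. (2019). Deep multi-class learning from label proportions. arXiv:1905.12909.

\bibitem[Fishman and Rosenman(2024)]{fishman24}
Fishman, N. and Rosenman, E. (2024). Estimating vote choice in U.S. elections with approximate Poisson-binomial logistic regression. Workshop paper.

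\bibitem[Goodman(2022)]{goodman22}
Goodman, J. (2022). Asymptotic accuracy of the saddlepoint approximation for maximum likelihood estimation. \emph{Annals of Statistics}, 50. arXiv:2005.11028.

\bibitem[Goodman(1953)]{goodman53}
Goodman, L.~A. (1953). Ecological regressions and behavior of individuals. \emph{American Sociological Review}, 18:663--664.

\bibitem[H\'ajek(1964)]{hajek64}
H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Annals of Mathematical Statistics}, 35:1491--1523.

\bibitem[Little and Rubin(1983)]{little83}
Little, R.~J.~A. and Rubin, D.~B. (1983). On jointly estimating parameters and missing data by maximizing the complete-data likelihood. \emph{The American Statistician}, 37:218--220.

\bibitem[Liu et~al.(2021)]{liu21}
Liu, J., Wang, B., Shen, X., Qi, Z., and Tian, Y. (2021). Two-stage training for learning from label proportions. arXiv:2105.10635.

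\bibitem[Rosenman et~al.(2023)]{rmo23}
Rosenman, E.~T.~R., McCartan, C., and Olivella, S. (2023). Recalibration of predicted probabilities using the ``logit shift'': Why does it work, and when can it be expected to work well? \emph{Political Analysis}, 31.

\bibitem[Rosenman and Olivella(2021)]{ro21}
Rosenman, E.~T.~R. and Olivella, S. (2021). Recalibration of predictive models as approximate probabilistic updates. arXiv:2112.06674.

\bibitem[Sheldon et~al.(2013)]{sheldon13}
Sheldon, D., Sun, T., Kumar, A., and Dietterich, T.~G. (2013). Approximate inference in collective graphical models. In \emph{International Conference on Machine Learning}.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

For arrays $q=(q_{gx})$ and $q'$ of probability vectors, put $\Phi(q,q')=\sum_{g,x}N_{gx}\KL(q_{gx}\|q'_{gx})$. We regard scores as arrays that are constant in $g$. Call $q$ feasible if it matches every $D_g$, and let $Aq$ denote its group averages, as in Eq.~\ref{eq:loop}. Then $L(f)$ is the minimum of $\Phi(q,f)$ over a compact convex set of feasible arrays. Since $\Phi$ is jointly convex and lower semicontinuous, $L$ is convex and lower semicontinuous, and it attains its minimum. For feasible $q$ and $L(f)<\infty$,
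\begin{align}
\Phi(q,f)&=\Phi(q,Aq)+\Phi(Aq,f),\label{eq:a1}\\
\Phi(q,f)&\ge\Phi(q,\tilde f)+L(f),\label{eq:a2}\\
\Phi(q,\tilde f)&\ge\Phi(Aq,A\tilde f).\label{eq:a3}
\end{align}
The first line is a direct calculation. The second is the Pythagorean inequality for projection onto a convex set \citep[Theorem 2.2]{csiszar75}. The third follows from joint convexity.

Taking $q=\tilde f$ in Eq.~\ref{eq:a1} gives $L(f)\ge L(A\tilde f)+\Phi(A\tilde f,f)$. Hence $L(f^t)$ is nonincreasing, and every minimizer satisfies $f=A\tilde f$. Group averages of feasible arrays satisfy Eq.~\ref{eq:total}, which proves the last assertion.

Now let $f^*$ be any minimizer and $q$ its shift. The three displayed relations give
\[
L(f^*)+\Phi(f^*,f^t)=\Phi(q,f^t)\ge\Phi(f^*,f^{t+1})+L(f^t).
\]
Summing over rounds yields $(t+1)\{L(f^t)-L(f^*)\}\le\Phi(f^*,f^0)\le n_+\log(1/f^0_{\min})$. Any limit point $\hat f$ of the iterates is therefore a minimizer. With $f^*=\hat f$, the sequence $\Phi(\hat f,f^t)$ is nonincreasing and tends to zero along a subsequence. Thus $f^t\to\hat f$.

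\section{Proof of Theorem \ref{thm:bias}}\label{app:bias}

By Eq.~\ref{eq:shift}, $\E\tilde p_i-p_i=p_i(1-p_i)\,w(p_i)$, where
\[
w(s)=\E\left[\frac{1-\alpha}{s+\alpha(1-s)}\right]
\]
and the fraction is read as $-1/(1-s)$ when $\alpha=\infty$. The derivative of the fraction in $s$ is minus its square. Since $\alpha=0$ has positive probability, $w$ is continuous and strictly decreasing on $(0,1)$.

The shifted scores sum to the realized total, so $\sum_i(\E\tilde p_i-p_i)=0$. It follows that $w$ vanishes at some $s_0$ strictly between the smallest and largest $p_i$, which is the first claim. The sum in the second claim equals $\sum_i\{\varphi(p_i)-\varphi(s_0)\}(\E\tilde p_i-p_i)$. Every term is nonpositive, and the terms with $p_i\ne s_0$ are negative.

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\subsection{Part (a)}

The pair $(N_g,D_g)$ takes finitely many values. Hence $L/G$ converges almost surely to $\ell(f)=\E I_g(f)$, uniformly on compact subsets of $(0,1)^2$. The function $\ell$ has the form of $L$ with weighted precincts. By Appendix~\ref{app:conv}, its minimizers are fixed points of the population iteration and lie on the line $f(\tau)=\bar p+\tau(p-\bar p)$.

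If $0<D_g<n_g$, then $\alpha_g$ is real analytic in $f\in(0,1)^2$ by the implicit function theorem. Otherwise the shifted scores are constant. So $\ell$ is real analytic on $(0,1)^2$, and the envelope theorem gives, with the index $g$ dropped,
\begin{equation}\label{eq:deriv}
\frac{d}{d\tau}\ell(f(\tau))=\sum_{x}\frac{p_x-\bar p}{f_x(1-f_x)}\,\E\big[N_x(f_x-\tilde f_x)\big].
\end{equation}
At $\tau=0$ we have $\tilde f_x=D/n$, and the derivative equals
\[
-\frac{(p_1-p_0)^2}{\bar p(1-\bar p)}\,\E\big[n(N_1/n-\pi_1)^2\big]<0 .
\]
At $\tau=1$, condition on the composition. A precinct containing one group contributes zero. In a precinct containing both, Theorem~\ref{thm:bias} gives $\E\tilde f_1<p_1$ and $\E\tilde f_0>p_0$. The derivative is thus positive.

By convexity, all minimizers have $\tau\in(0,1)$. There is only one, because a nonconstant analytic function cannot be constant on an interval. Locally uniform convergence and the convexity of $L$ now imply that $\hat f$ converges to this minimizer.

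\subsection{Part (b)}

Put $\tau_*=1/(1+\sqrt{1-\rho^2})$, so that $\artanh(\tau_*\rho)=\frac12\artanh\rho$. By convexity, it suffices to show that Eq.~\ref{eq:deriv} is negative at $\tau_*$. We do so conditionally on each precinct size $n$.

Index $2\times2$ tables by group $x$ and vote $w$ in $\{0,1\}$. Write $\bar x=1-x$, $\bar w=1-w$ and $\epsilon_{xw}=(-1)^{x+w}$. Let $\nu_1=\bar p$ and $\nu_0=1-\bar p$, and put
\[
\mu_{xw}=\pi_x\nu_w,\qquad U=\mu_{xw}\mu_{\bar x\bar w}=\pi_0\pi_1\nu_0\nu_1,\qquad c=\rho\sqrt U,\qquad h=\tau_*c .
\]
Then $0<h<c<\sqrt U$, and the choice of $\tau_*$ means that
\begin{equation}\label{eq:ch}
c=\frac{2hU}{U+h^2}.
\end{equation}
The joint laws of group and vote under $p$ and under $f=f(\tau_*)$ are the positive tables $P=\mu+c\epsilon$ and $Q=\mu+h\epsilon$. The voters $(x_i,w_i)$, $i\le n$, are independent draws from $P$.

Let $T$ be the table of shifted counts, $T_{x1}=N_x\tilde f_x$ and $T_{x0}=N_x(1-\tilde f_x)$. It has the same margins as the table of actual counts. With $J=Q_{01}Q_{10}$, so that $Q_{00}Q_{11}=J+h$, it satisfies
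\[
F(T):=J\,T_{00}T_{11}-(J+h)\,T_{01}T_{10}=0 .
\]
Indeed, the shift preserves the odds ratio, and both products vanish if a margin is zero.

\paragraph{Step 1: comparison with the tangent plane.}
Let $T^\circ$ be the unique real table with the margins of $T$ such that $\sum\epsilon_{xw}T^\circ_{xw}/Q_{xw}=0$. It is a linear function of the margins. Since $Q$ satisfies this equation and has the margins of $P$, we have $\E T^\circ=nQ$. Write $T=T^\circ+\Delta\epsilon$. Then
\[
\E[N_1(f_1-\tilde f_1)]=-\E\Delta,\qquad \E[N_0(f_0-\tilde f_0)]=\E\Delta ,
\]
so Eq.~\ref{eq:deriv} is negative once we show that $\E\Delta>0$.

Put $k_{xw}=Q_{x\bar w}Q_{\bar xw}$ and $Y=\sum k_{xw}T^\circ_{xw}$. Expanding $F(T^\circ+\Delta\epsilon)=0$ gives
\begin{equation}\label{eq:quad}
\Delta\,Y=-F(T^\circ)+h\Delta^2 .
\end{equation}
The equation defining $T^\circ$ says that $T^\circ_{xw}=Q_{xw}(a_x+b_w)$ for some numbers $a_x,b_w$. Therefore $-F(T^\circ)=J(J+h)(a_1-a_0)(b_1-b_0)$. Define the two residuals
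\[
\lambda_{xw}=w-\frac{Q_{x1}}{\pi_x}=(2w-1)\frac{Q_{x\bar w}}{\pi_x},\qquad
\chi_{xw}=x-\frac{Q_{1w}}{\nu_w}=(2x-1)\frac{Q_{\bar xw}}{\nu_w},
\]
and their totals $Z_1=\sum_i\lambda_{x_iw_i}$ and $Z_2=\sum_i\chi_{x_iw_i}$. Each residual is a function of $x$ plus a function of $w$, so the totals depend only on the margins and can be computed from $T^\circ$. This gives
\[
Z_1=(b_1-b_0)\sum_x\frac{Q_{x0}Q_{x1}}{\pi_x},\qquad Z_2=(a_1-a_0)\sum_w\frac{Q_{0w}Q_{1w}}{\nu_w}.
\]
Hence $-F(T^\circ)$ is a positive constant times $Z_1Z_2$.

\paragraph{Step 2: the coefficient $Y$.}
By linearity, $Y$ is a sum over voters. Let $H=\sum1/Q_{xw}$. For a single voter in cell $(x,w)$, the table $T^\circ$ is the indicator of that cell minus $\epsilon_{xw}(HQ_{xw})^{-1}\epsilon$. Since $\sum k_{xw}\epsilon_{xw}=-2h$, this voter contributes $k_{xw}+2h\epsilon_{xw}/(HQ_{xw})$ to $Y$.

From $J=U-h(\mu_{01}+\mu_{10})+h^2$ we obtain
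\[
HJ(J+h)=J+h(Q_{01}+Q_{10})=U-h^2 .
\]
Also $J(J+h)=k_{xw}Q_{xw}Q_{\bar x\bar w}$. The contribution is therefore
\[
k_{xw}\left(1+\frac{2h\epsilon_{xw}Q_{\bar x\bar w}}{U-h^2}\right)
=k_{xw}\,\frac{U+h^2+2h\epsilon_{xw}\mu_{\bar x\bar w}}{U-h^2}
=\frac{U+h^2}{U-h^2}\,y_{xw},
\]
where the last equality uses Eq.~\ref{eq:ch} and
\begin{equation}\label{eq:y}
y_{xw}:=\frac{P_{xw}k_{xw}}{\mu_{xw}}=\epsilon_{xw}P_{xw}\lambda_{xw}\chi_{xw}>0 .
\end{equation}
Thus $Y$ is a positive multiple of $y_+=\sum_iy_{x_iw_i}$. Because $Y$ depends only on the margins, $y_{00}+y_{11}=y_{01}+y_{10}$.

When all voters fall in one cell, $Z_1Z_2\neq0$, so $\Delta\ne0$ by Eq.~\ref{eq:quad}. Dividing that equation by $Y$ and taking expectations gives
\begin{equation}\label{eq:reduce}
\E\Delta>C\,\E\left[\frac{Z_1Z_2}{y_+}\right]\qquad\text{for a constant }C>0 .
\end{equation}

\paragraph{Step 3: the last expectation is nonnegative.}
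For $t\ge0$, put $z_{xw}=e^{-ty_{xw}}$. The relation $y_{00}+y_{11}=y_{01}+y_{10}$ lets us write $z_{xw}=\sigma_x\gamma_w$ with positive factors. Define the following functions of $t$, with sums over the four cells:
\[
\phi=\sum Pz,\qquad\phi_1=\sum P\lambda z,\qquad\phi_2=\sum P\chi z,\qquad\psi=\sum\epsilon z .
\]
By Eq.~\ref{eq:y}, $\psi'=-\sum P\lambda\chi z$. Independence of the voters gives
\begin{equation}\label{eq:laplace}
\E\big[Z_1Z_2e^{-ty_+}\big]=-n\psi'\phi^{n-1}+n(n-1)\phi_1\phi_2\phi^{n-2}.
\end{equation}

Let $A_{xw}=P_{xw}|\lambda_{xw}|$, $B_{xw}=P_{xw}|\chi_{xw}|$ and $d=c-h>0$. Since $P=Q+d\epsilon$,
\[
A_{xx}-A_{x\bar x}=\frac{P_{xx}Q_{x\bar x}-P_{x\bar x}Q_{xx}}{\pi_x}=d,\qquad\text{and likewise}\qquad B_{ww}-B_{\bar ww}=d .
\]
So the two columns of $A$ have a common sum $A_+$, and the two rows of $B$ have a common sum $B_+$. Also $P_{xw}y_{xw}=A_{xw}B_{xw}$, which gives
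\begin{align*}
\phi_1\phi_2+\psi\phi'={}&\Big(\sum(2w-1)A_{xw}z_{xw}\Big)\Big(\sum(2x-1)B_{xw}z_{xw}\Big)\\
&-\Big(\sum\epsilon_{xw}z_{xw}\Big)\Big(\sum A_{xw}B_{xw}z_{xw}\Big).
\end{align*}
We collect terms. The squares $z_{xw}^2$ cancel. The coefficient of $z_{x0}z_{x1}$ is $(A_{xx}-A_{x\bar x})B_+=dB_+$, and that of $z_{0w}z_{1w}$ is $dA_+$. The remaining products $z_{01}z_{10}$ and $z_{00}z_{11}$ are equal, and their coefficients add up to
\[
(A_+-d)(B_+-d)-(A_++d)(B_++d)=-2d(A_++B_+).
\]
Consequently
\[
\phi_1\phi_2+\psi\phi'=d\,\Big\{A_+\sigma_0\sigma_1(\gamma_1-\gamma_0)^2+B_+\gamma_0\gamma_1(\sigma_1-\sigma_0)^2\Big\}\ge0 .
\]
The right side of Eq.~\ref{eq:laplace} is therefore at least $-n(\psi\phi^{n-1})'$. Since $\psi\phi^{n-1}$ vanishes at $t=0$ and as $t\to\infty$,
\[
\E\left[\frac{Z_1Z_2}{y_+}\right]=\int_0^\infty\E\big[Z_1Z_2e^{-ty_+}\big]\,dt\ge0 .
\]
With Eq.~\ref{eq:reduce}, this proves $\tau>\tau_*$.

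\paragraph{Sharpness.}
In Eq.~\ref{eq:two}, $\artanh r/\artanh\rho\to1$ as $\rho\to1$. For the lower bound, let $\tau_n$ be the value of $\tau$ for randomly mixed precincts of size $n$. Choose $G_n\to\infty$ so quickly that $\hat f-f(\tau_n)\to0$ in probability. Theorem~\ref{thm:large}, whose proof does not use the present theorem, then gives $\tau_n\to\tau_*$.

\section{Proof of Theorem \ref{thm:large}}\label{app:large}

Let $\mathcal F_\delta$ be the set of scores that satisfy Eq.~\ref{eq:total} and have all $K$ probabilities at least $\delta>0$. Constants below may depend on $\delta$, $m$ and $K$.

\paragraph{Step 1: one precinct.}
For $f\in\mathcal F_\delta$, put
\[
e_g=D_g-\sum_xN_{gx}f_x,\qquad S_g=\sum_xN_{gx}V(f_x),\qquad\theta=S_g^{-1}e_g .
\]
The eigenvalues of $S_g/n_g$ lie between two positive constants, so $|\theta|$ is comparable to $|e_g|/n_g$ and is bounded. We claim that
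\begin{equation}\label{eq:expand}
\big|I_g(f)-\tfrac12e_g^{\top}S_g^{-1}e_g\big|\le C|e_g|^3/n_g^2 .
\end{equation}
For the lower bound, the variational formula for relative entropy gives
\begin{align*}
\KL(q_x\|f_x)&\ge\theta^{\top}q_x-\log\Big(f_{xK}+\sum_{k<K}f_{xk}e^{\theta_k}\Big)\\
&=\theta^{\top}(q_x-f_x)-\tfrac12\theta^{\top}V(f_x)\theta+\mathcal O(|\theta|^3),
\end{align*}
and we sum with weights $N_{gx}$. For the upper bound, suppose first that $|\theta|$ is below a small constant. Then $q_x=f_x+V(f_x)\theta$ is feasible, and $\KL(q_x\|f_x)=\frac12\theta^{\top}V(f_x)\theta+\mathcal O(|\theta|^3)$. Otherwise $|e_g|$ is of order $n_g$, and the bound $I_g(f)\le n_g\log(1/\delta)$ suffices.

\paragraph{Step 2: uniform convergence.}
Put
\[
\xi_g=\frac{D_g-\sum_xN_{gx}p_x}{\sqrt{n_g}},\qquad\varepsilon=\bar D-\sum_x\hat\pi_xp_x .
\]
Given the compositions, the $\xi_g$ are independent and centered with bounded fourth moments, and $\E|\varepsilon|^2\le1/n_+$. In particular, $G^{-1}\sum_gn_g|\varepsilon|^2\to0$ in probability. By Eq.~\ref{eq:total},
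\[
y_g:=e_g/\sqrt{n_g}=\xi_g-(f-p)^{\top}u_g-\sqrt{n_g}\,\varepsilon .
\]
Let $\hat S(f)=\sum_x\hat\pi_xV(f_x)$, so that $S_g/n_g=\hat S(f)+\mathcal O(|u_g|/\sqrt{n_g})$. Both $|y_g|$ and $|u_g|$ are at most $C\sqrt{n_g}$. With $b_g=|\xi_g|+|u_g|$, Eq.~\ref{eq:expand} yields
\[
\big|I_g(f)-\tfrac12y_g^{\top}\hat S(f)^{-1}y_g\big|\le C|y_g|^2\min\Big\{1,\frac{|y_g|+|u_g|}{\sqrt{n_g}}\Big\}\le C'\Big(\frac{b_g^3}{\sqrt{n_g}}+n_g|\varepsilon|^2\Big).
\]
For the last inequality, treat the cases $\sqrt{n_g}|\varepsilon|\le b_g$ and $\sqrt{n_g}|\varepsilon|>b_g$ separately. The final bound does not involve $f$, and its average over $g$ tends to zero in probability by Eq.~\ref{eq:design}.

The conditional covariance of $\xi_g$ is $\hat S(p)+\mathcal O(|u_g|/\sqrt{n_g})$. Chebyshev's inequality therefore gives $G^{-1}\sum\xi_g\xi_g^{\top}\to S(p)$ and $G^{-1}\sum u_g\xi_g^{\top}\to0$. Cross terms involving $\varepsilon$ vanish by the Cauchy--Schwarz inequality. So $G^{-1}\sum y_gy_g^{\top}$ approaches $S(p)+(f-p)^{\top}\Omega(f-p)$ uniformly on $\mathcal F_\delta$, and
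\begin{equation}\label{eq:uniform}
\sup_{f\in\mathcal F_\delta}\big|L(f)/G-\Lambda(f)\big|\to0\quad\text{in probability.}
\end{equation}

\paragraph{Step 3: strict convexity.}
The matrix $S(p)$ is positive definite. For all scores, including those with singular $S(f)$,
\begin{align*}
2\Lambda(f)={}&\sup_Y\,\tr\big[2Y^{\top}S(p)^{1/2}-Y^{\top}S(f)Y\big]\\
&+\sup_Z\,\tr\big[2Z^{\top}(f-p)^{\top}\Omega^{1/2}-Z^{\top}S(f)Z\big].
\end{align*}
Here $-\tr[Y^{\top}S(f)Y]$ equals $\sum_x\pi_x|Y^{\top}f_x|^2$ plus a linear function of $f$, and similarly for $Z$. Thus $\Lambda$ is convex and lower semicontinuous. At a point where $\Lambda$ is finite, both suprema are attained, and the optimal $Y=S(f)^{-1}S(p)^{1/2}$ is invertible. So $\Lambda$ has a strictly convex minorant that touches it at that point. It follows that $\Lambda$ is strictly convex where finite, and it has a unique minimizer $f^\infty$ on the compact set of scores with $\sum_x\pi_xf_x=\bar p$.

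\paragraph{Step 4: part (a).}
By Theorem~\ref{thm:conv}, both estimators in the statement satisfy Eq.~\ref{eq:total} and come within $o(G)$ of the minimum of $L$. Write $\hat f$ for either one. Every subsequence has a further subsequence along which, almost surely, $\hat\pi\to\pi$, $\bar D\to\bar p$, and Eq.~\ref{eq:uniform} holds for all $\delta=1/j$. Fix such an outcome and a limit point $f'$ of $\hat f$. Then $\sum_x\pi_xf'_x=\bar p$, and we must show that $f'=f^\infty$.

Fix $\eta\in(0,1)$. Let $f^\circ$ be $(1-\eta)f^\infty+\eta\bar p$, with a common $o(1)$ vector added to its rows so that Eq.~\ref{eq:total} holds. Regard $\bar D$ and $\bar p$ as scores that are constant across groups. Convexity and near-optimality give
\[
L\big((1-\eta)\hat f+\eta\bar D\big)\le(1-\eta)L(f^\circ)+\eta L(\bar D)+o(G).
\]
All three arguments eventually lie in one $\mathcal F_\delta$. By Eq.~\ref{eq:uniform}, and because $\Lambda$ is convex and nonnegative,
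\[
\Lambda\big((1-\eta)f'+\eta\bar p\big)\le\Lambda(f^\infty)+2\eta\Lambda(\bar p).
\]
Letting $\eta\to0$ and using lower semicontinuity gives $\Lambda(f')\le\Lambda(f^\infty)$. Hence $f'=f^\infty$.

\paragraph{Step 5: part (b).}
Write $R=R(f)$ and $R_0=R(p)$. When $\sum_x\pi_xf_x=\bar p$, we have $S(f)=V(\bar p)^{1/2}(I-R^{\top}R)V(\bar p)^{1/2}$. In particular, the singular values of $R_0$ are below one. Moreover,
\[
2\Lambda=\tr\big[(I-R^{\top}R)^{-1}M\big],\qquad M=I-R_0^{\top}R_0+\kappa(R-R_0)^{\top}(R-R_0).
\]
The gradient of $\Lambda$ in $R$ is
\[
\big\{\kappa(R-R_0)+R(I-R^{\top}R)^{-1}M\big\}(I-R^{\top}R)^{-1}.
\]
Give $R$ the singular vectors of $R_0$, and replace each singular value $\rho$ by $r\in[0,1)$. The gradient vanishes if
\begin{equation}\label{eq:root}
\kappa\rho(1+r^2)=r\big\{\kappa+1+(\kappa-1)\rho^2\big\}.
\end{equation}
This is equivalent to
\[
\left(\frac{1+r}{1-r}\right)^2=\frac{1-\rho^2+\kappa(1+\rho)^2}{1-\rho^2+\kappa(1-\rho)^2},
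\]
which is Eq.~\ref{eq:zeta}. By convexity, it remains only to check that this $R$ corresponds to strictly positive probability vectors with mean $\bar p$.

Put $\beta=(\kappa-1)/(\kappa+1)$, $s=(1+\beta^2)/2$ and $d=(1-\beta^2)/2$. For $0<\rho<1$, the root of Eq.~\ref{eq:root} in $[0,1)$ is
\[
r(\rho)=\frac{\kappa+1+(\kappa-1)\rho^2-(\kappa+1)\sqrt{(1-s\rho^2)^2-d^2\rho^4}}{2\kappa\rho}.
\]
By the binomial series, the square root equals $1-s\rho^2-\sum_{j\ge1}a_j(d\rho^2)^{2j}(1-s\rho^2)^{1-2j}$, with all $a_j>0$. Therefore $r(\rho)=\sum_{j\ge0}c_j\rho^{2j+1}$, where $c_0=\kappa/(\kappa+1)$, all $c_j\ge0$, and $\sum_jc_j=\lim_{\rho\to1}r(\rho)=1$. Thus $R=\sum_jc_j(R_0R_0^{\top})^jR_0$.

Finally, define
\[
B_{xy}=\sum_{k=1}^Kp_{xk}\,\frac{\pi_yp_{yk}}{\bar p_k}.
\]
This is a stochastic matrix with stationary law $\pi$. Since
\[
(p_x-\bar p)^{\top}V(\bar p)^{-1}(p_y-\bar p)=\sum_{k=1}^K\frac{p_{xk}p_{yk}}{\bar p_k}-1,
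\]
we have $\Pi^{-1/2}R_0R_0^{\top}\Pi^{1/2}=B-\mathbf 1\pi^{\top}$. The scores corresponding to $R$ are therefore $\sum_{j\ge0}c_jB^jp$. Each row is a convex combination of the rows of $p$, and the $\pi$-weighted mean is $\bar p$. These scores are feasible and strictly positive, so they equal $f^\infty$.

\section{Proof of Theorem \ref{thm:fix}}\label{app:fix}

By Eq.~\ref{eq:uniform}, the corrected criterion multiplied by $2/G$ approaches
\[
\Big\{\tr\big[S(f)^{-1}S(p)\big]+\log\det S(f)\Big\}+\tr\big[S(f)^{-1}(f-p)^{\top}\Omega(f-p)\big]
\]
in probability, uniformly on $\mathcal F_\delta$. The expression in braces is minimized when $S(f)=S(p)$, as one sees by applying $a-\log a\ge1$ to the eigenvalues of $S(f)^{-1}S(p)$. The last term is nonnegative and vanishes only if $\Omega(f-p)=0$.

Since $\Omega\mathbf 1=0$ and $\Omega$ has rank $m-1$, that equation forces the rows of $f-p$ to be equal. Under the constraint $\sum_x\pi_xf_x=\bar p$, they are then zero. So $p$ is the unique minimizer of the limiting criterion under this constraint.

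With probability tending to one, $\mathcal F_\delta$ contains the scores $p_x+\varepsilon$ from Appendix~\ref{app:large}, and these converge to $p$. Comparing $\check f$ with them, and using compactness and the continuity of the limiting criterion, gives $\check f\to p$ in probability.

\end{document}
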